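# Alternating Minimization Solves a Mixture of Many Linear Equations Even When Almost All Labels Are Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization (AltMin) for $k$ mixed random linear equations guesses a label for each sample and then refits each model. Known convergence proofs for large $k$ need most guesses to be right, and hence an initial error of order $1/k$ or less. We show that the algorithm does not need this. For balanced mixtures with nearly equidistant parameters, AltMin converges from every start within relative distance $c/\log^2k$ of the truth, although the fraction of correct labels can tend to zero there. It recovers the parameters exactly from a number of samples nearly linear in the dimension and polynomial in $k$. The parameters need not be linearly independent. The radius is optimal up to the power of the logarithm: there is no spurious fixed point within $c/\log k$, and for orthonormal parameters there is one at distance about $0.457/\log k$.

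## 1 Introduction

We observe independent samples from the mixed linear equation model

$$
Y=\langle X,\beta_Z\rangle,\qquad X\sim\mathcal N(0,I_p),\qquad \mathbb P(Z=j)=\omega_j\quad (j\in[k]), \tag{1}
$$

where the label $Z$ is hidden and independent of $X$. The task is to find $\beta_1,\dots,\beta_k$. AltMin gives each sample the label of the current estimate that fits it best, and then solves $k$ least-squares problems.

Let $\Delta$ be the least distance between two parameters. Yi, Caramanis and Sanghavi [YCS16] proved that, for balanced weights, AltMin converges from initial error $O(\Delta/k^2)$. Their proof rests on the fact that nearly every sample receives its true label. At error $\varepsilon$, each of the $k-1$ wrong estimates beats the right one with probability of order $\varepsilon/\Delta$, so this kind of argument stops at $\varepsilon\approx\Delta/k$. We ask: *does AltMin need its labels to be mostly right?*

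We answer this for nearly equidistant parameters. This class contains orthonormal systems, the configurations in the experiments of [YCS16], and random unit vectors in dimension $p\gtrsim\log^4k$. The answer is no. AltMin converges from error $c\Delta/\log^2k$, where as little as an $O(k^{-1/3})$ fraction of the labels may be right. The scale at which spurious fixed points first appear is $\Delta/\log k$.

Two effects explain this. First, a sample with an unusually large response has few competing predictions nearby, so it is labeled correctly. These rare samples pull each estimate toward its target. Second, the residuals of the wrongly labeled samples nearly cancel. Those samples dominate the least-squares matrix and slow the iteration down, but they add very little bias.

### 1.1 Comparison to Prior Art

The closest works are [YCS16] and that of Kwon and Caramanis [KC20]. The latter proves that EM, whose noiseless form is AltMin, converges from error $O(\Delta/(k\log k))$ for balanced weights at high signal-to-noise ratio. To our knowledge this is the largest radius previously known for large $k$, even for orthonormal parameters. Both local analyses allow arbitrary separated parameters, which ours does not, and both work where most labels are correct. We take from [YCS16] the resampling scheme and the last step from small error to exact recovery.

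For two components, much finer results are available [YCS14, GR20, CPT21]. Li and Liang [LL18] and Chen, Li and Song [CLS20] refine one parameter at a time using other objectives. As far as we know, their warm starts are also polynomially small in $k$. Cao, Qi and Wang [CQW26] recently solved (1) in polynomial time with an algorithm based on high-order moments. That result does not describe the behavior of AltMin.

For well-separated Gaussian mixtures, EM has a basin that does not shrink with $k$ [SN21]. In that model most labels remain correct throughout the basin.

### 1.2 Notation and Outline

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|v\|_S^2=v^\top Sv$. The standard normal density is $\phi$. We put $L=\log k$ and $\bar y=1+|y|$. For estimates $b=(b_1,\dots,b_k)$, indexed to match the parameters, let

$$
h_j=b_j-\beta_j,\qquad \mathcal E(b)=\max_j\|h_j\|.
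$$

Positive constants $c,C$ may change from line to line. All constants depend only on the number $W$ in Condition 1, and $k$ is assumed to exceed such a constant.

Section 2 describes the algorithm and Section 3 states the results. Section 4 derives them from two estimates, which are proved in Section 5. Section 6 bounds the gaps between weakly correlated Gaussians.

## 2 Algorithm

AltMin with resampling [YCS16, Algorithm 3] draws $B$ fresh samples in each iteration and performs two steps.

- **Label assignment:** $\hat z_i=\arg\min_j|y_i-\langle x_i,b_j\rangle|$.
- **Parameter update:** $\widehat M(b)_j=\arg\min_v\sum_{i:\hat z_i=j}(y_i-\langle x_i,v\rangle)^2$.

Replacing the sum by an expectation gives the population update $M(b)$. The corresponding loss is

$$
\mathcal L(b)=\mathbb E\min_j\,(Y-\langle X,b_j\rangle)^2 .
$$

## 3 Theoretical Results

**Condition 1 (Balance).** The numbers $w_j=k\omega_j$ lie in $[1/W,W]$.

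**Condition 2 (Incoherence($\mu$)).** For all $i,j$, we have $|\langle\beta_i,\beta_j\rangle-\mathbf 1\{i=j\}|\le\mu$.

Independent uniform unit vectors satisfy Condition 2 with high probability for $\mu=C\sqrt{L/p}$, so $k$ may be far larger than $p$.

AltMin commutes with common translations and rescalings of the parameters and estimates. Suppose all pairwise distances lie in $[\Delta,(1+\mu)\Delta]$. Centering at the centroid and multiplying by $\sqrt2/\Delta$ then gives Condition 2 with parameter $O(\mu+1/k)$. The results therefore apply to all nearly equidistant parameters, with errors measured in units of $\Delta/\sqrt2$.

### 3.1 Analysis of Alternating Minimization

**Theorem 1 (Convergence).** There are constants $c_1,c_2,C_1$ such that the following holds. Assume Conditions 1 and 2 with $\mu=c_1/\log^{3/2}k$, and suppose

$$
\varepsilon_0:=\mathcal E(b^{(0)})\le c_2/\log^2k .
$$

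Let $T_0=\lceil C_1k\varepsilon_0\log k\rceil$. Then the iterates $b^{(n+1)}=M(b^{(n)})$ satisfy

$$
\mathcal E(b^{(n)})\le 2^{-(n-T_0)}/k\qquad\text{for all } n\ge T_0. \tag{2}
$$

The next result shows that the labels are indeed wrong in this regime, and that the initial slow phase is real.

**Proposition 1 (Wrong Labels and Slow Start).** In the setting of Theorem 1, suppose $\|h_j^{(0)}\|=\varepsilon_0$ for every $j$.

(a) If $\varepsilon_0\ge k^{-1/6}$, the first iteration labels a sample correctly with probability at most $Ck^{-1/3}$.

(b) We have $\mathcal E(b^{(n)})\ge\varepsilon_0/2$ for all $n\le ck\varepsilon_0$.

**Remark 1 (Iteration Complexity).** By part (b), $T_0$ is optimal up to a factor $\log k$. Geometric convergence at a fixed rate cannot hold at errors much larger than $1/k$.

### 3.2 Exact Recovery

**Theorem 2 (Exact Recovery).** In the setting of Theorem 1, let $\delta\in(0,1)$ and run $T$ iterations of AltMin with resampling from $b^{(0)}$, where

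$$
B\ge C_2k^4\log^2k\,\bigl(p+\log(kT/\delta)\bigr),\qquad T\ge T_0+\log_2(4B/\delta).
$$

With probability at least $1-\delta$, the output is exactly $(\beta_1,\dots,\beta_k)$.

**Remark 2 (Sample Complexity).** In total, $BT=\widetilde O(k^5p)$ samples suffice. We have not optimized the power of $k$.

### 3.3 Analysis of Spurious Fixed Points

**Theorem 3 (No Nearby Fixed Point).** There is a constant $c_3$ such that the following holds under Conditions 1 and 2 with $\mu=c_3/\log k$. In the region $\mathcal E(b)\le c_3/\log k$, the truth is the only stationary point of $\mathcal L$ and the only fixed point of $M$. Gradient descent on $\mathcal L$ with a small constant step size converges to the truth from every point of this region.

**Theorem 4 (A Spurious Fixed Point).** Let the $\beta_j$ be orthonormal and let $\omega_j=1/k$. Let $a_*\approx0.913$ be the positive solution of

$$
\frac a{\sinh a}=\int_0^a\frac v{\sinh v}\,dv .
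$$

Then $M$ has a fixed point $b$, also stationary for $\mathcal L$, with $\mathcal E(b)=(a_*+o(1))/(2\log k)$ as $k\to\infty$.

**Remark 3 (Sharpness).** In the setting of Theorem 4, the distance to the nearest spurious fixed point and the convergence radius of gradient descent are both $\Theta(1/\log k)$. The convergence radius of AltMin lies between $c/\log^2k$ and $C/\log k$. We do not determine its exact power of $\log k$.

## 4 Proofs

Lemmas 1–6 are stated under the following assumption, in which $c_0$ is a sufficiently small constant:

$$
\text{Conditions 1 and 2 hold},\qquad 1/k\le\mu\le c_0/L,\qquad \mathcal E(b)\le\mu. \tag{S}
$$

Their constants do not depend on $\mu$. Put

$$
\sigma=\frac1{k\sqrt L},\qquad \chi=\frac{\mu L}k .
$$

These will measure the pull of the correct labels and the bias of the wrong ones, respectively.

Let $\{t\to j\}$ be the event that $j$ minimizes $|\langle X,b_i-\beta_t\rangle|$ over $i$. Define

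$$
V_t=\mathbb E\min_i\langle X,b_i-\beta_t\rangle^2,\qquad A_{tj}=\mathbb E[XX^\top\mathbf 1\{t\to j\}],\qquad f_{tj}=A_{tj}(b_j-\beta_t),
$$

$$
\Sigma_j=\sum_tw_tA_{tj},\qquad F_j=\sum_{t\ne j}w_tf_{tj},\qquad G_j=w_jf_{jj}+F_j,\qquad Q_j=\langle f_{jj},h_j\rangle .
$$

Note that $Q_j\le V_j\le\|h_j\|^2$. For fixed $t$, no two of the vectors $b_i-\beta_t$ agree up to sign, so ties have probability zero. Hence $V_t$ is continuously differentiable, with $\nabla_{b_j}V_t=2f_{tj}$, and

$$
\mathcal L=\frac1k\sum_tw_tV_t,\qquad \nabla_{b_j}\mathcal L=\frac2kG_j,\qquad M(b)_j=b_j-s_j,\quad s_j:=\Sigma_j^{-1}G_j .
$$

### 4.1 Contributions of Correct and Wrong Labels

The next two lemmas are proved in Section 5.

**Lemma 1 (Correct Labels).** For each $j$, we have $V_j\le C\|h_j\|/k$ and $\|f_{jj}\|\le CL/k$. Moreover, at least one of the following holds:

(i) $A_{jj}\succeq cI$;

(ii) $A_{jj}\succeq(c/k)I$ and $Q_j\ge c\sigma\bigl(\|h_j\|+\sqrt L\,|\langle h_j,\beta_j\rangle|\bigr)$.

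Case (i) holds whenever $\|h_j\|\le c/k$.

In both cases we obtain

$$
V_j\ge Q_j\ge c\|h_j\|\min(\|h_j\|,\sigma),\qquad \|f_{jj}\|\ge c\min(\|h_j\|,\sigma). \tag{3}
$$

For $t\ne j$, let $P_{tj}$ be the orthogonal projection onto $(b_j-\beta_t)^\perp$, and put

$$
\kappa_{tj}=\min(\|P_{tj}h_t\|,1/k),\qquad \kappa_j=\sum_{t\ne j}\kappa_{tj}\le\min(1,k\mathcal E(b)).
$$

**Lemma 2 (Wrong Labels).** For $t\ne j$ and every unit vector $u$,

$$
c\kappa_{tj}P_{tj}\preceq A_{tj}\preceq C(\kappa_{tj}+k^{-20})I, \tag{4}
$$

$$
|\langle f_{tj},u\rangle|\le C\frac{\mu\sqrt L}k\,\kappa_{tj}\Bigl(1+\sqrt L\,|\langle u,\beta_t\rangle|+\sqrt L\,|\langle u,\beta_j\rangle|\Bigr). \tag{5}
$$

In particular, $\|f_{tj}\|\le C\chi\kappa_{tj}$ and $\|F_j\|\le C\chi\kappa_j$.

An individual $\Sigma_j$ may have small eigenvalues, but on average the inverses are bounded.

**Lemma 3 (Least-Squares Matrices).** We have $c(\kappa_j+1/k)I\preceq\Sigma_j\preceq CI$ and $\frac1k\sum_j\|\Sigma_j^{-1}\|\le C$.

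*Proof.* The upper bound follows from (4) and $A_{jj}\preceq I$.

For fixed $j$, the lines spanned by $b_j-\beta_t$, $t\ne j$, meet at angles $60^\circ+O(\mu)$. A unit vector $u$ is therefore within $20^\circ$ of at most one of them, and $\|P_{tj}u\|\ge1/3$ for all other $t$. By (4), $u^\top\Sigma_ju\ge c(\kappa_j-1/k)$. Lemma 1 gives $u^\top\Sigma_ju\ge c/k$. Together these prove the lower bound.

Let $\mathcal U$ be the set of indices for which case (i) fails, so that $\|h_t\|>c/k$ for $t\in\mathcal U$. For fixed $t$, the lines spanned by $b_j-\beta_t$, $j\ne t$, also meet at angles $60^\circ+O(\mu)$. Thus each $t\in\mathcal U$ has $\kappa_{tj}\ge c/k$ for all $j$ with at most two exceptions, one being $j=t$.

At most three indices $j$ can be exceptions for more than half of $\mathcal U$. Every other $j$ has $\kappa_j\ge c|\mathcal U|/k$. Hence $\sum_{j\in\mathcal U}\|\Sigma_j^{-1}\|\le Ck$. For $j\notin\mathcal U$, case (i) gives $\|\Sigma_j^{-1}\|\le C$. ∎

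### 4.2 Proof of Theorem 1

The matrices $\Sigma_j^{-1}$ change the direction of each step, so we do not track the distance to the truth directly. We track the largest component loss plus the average loss:

$$
\Phi(b)=V_{\max}(b)+\mathcal L(b),\qquad V_{\max}=\max_jw_jV_j .
$$

The motion of the other estimates can increase $V_j$, and the decrease of $\mathcal L$ will compensate for this.

**Lemma 4 (One Step).** Let $b(\tau)=b-\tau s$ with $\tau\in[0,1]$. If $\mathcal E(b(\tau))\le\mu$, then

$$
\Phi(b(\tau))\le\Phi(b)-c\tau\min(V_{\max}(b),\sigma^2)+C\tau\chi^2 .
$$

*Proof.* Put $D=\frac1k\sum_i\|s_i\|_{\Sigma_i}^2$. Keeping the labels assigned by $b$ can only overestimate the loss at $b(\tau)$. Therefore

$$
\mathcal L(b(\tau))\le\mathcal L(b)-(2\tau-\tau^2)D\le\mathcal L(b)-\tau D. \tag{6}
$$

By Cauchy–Schwarz and Lemma 3,

$$
\frac1k\sum_i\|s_i\|\le C\sqrt D. \tag{7}
$$

Fix $j$ and first move only $b_j$. Keep the labels again, and use $w_jA_{jj}\preceq\Sigma_j$. The change in $w_jV_j$ is at most

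$$
\tau\bigl(-2\langle s_j,w_jf_{jj}\rangle+\|s_j\|_{\Sigma_j}^2\bigr)=\tau\Bigl(\|F_j\|_{\Sigma_j^{-1}}^2-\|w_jf_{jj}\|_{\Sigma_j^{-1}}^2\Bigr).
$$

By Lemmas 2 and 3,

$$
\|F_j\|_{\Sigma_j^{-1}}^2\le\frac{C\chi^2\kappa_j^2}{\kappa_j+1/k}\le C\chi^2 .
$$

By (3), Lemma 3 and $V_j\le\|h_j\|^2$, we have $\|w_jf_{jj}\|_{\Sigma_j^{-1}}^2\ge c\min(w_jV_j,\sigma^2)$.

Now move the other estimates along their segments. Assumption (S) holds along the way, so $\|\nabla_{b_i}V_j\|\le C\chi/k$ for $i\ne j$, by Lemma 2. By (7), this changes $w_jV_j$ by at most

$$
C\tau\chi\sqrt D\le\tau D+C\tau\chi^2 .
$$

Adding (6) cancels the term $\tau D$. So $w_jV_j+\mathcal L$ changes by at most $-c\tau\min(w_jV_j,\sigma^2)+C\tau\chi^2$. We may take $c\le1$, which makes $v\mapsto v-c\tau\min(v,\sigma^2)$ nondecreasing. Maximizing over $j$ proves the lemma. ∎

Take $\mu=c_1L^{-3/2}$, so that $\chi=c_1\sigma$. Lemma 1 gives $\Phi(b^{(0)})\le C\varepsilon_0/k$. Define

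$$
\mathcal K=\{b:\ \mathcal E(b)\le\mu,\ \Phi(b)\le\Phi(b^{(0)})\}.
$$

By (3), every $b\in\mathcal K$ satisfies

$$
\mathcal E(b)\le\max(\sigma,C\varepsilon_0\sqrt L)\le\mu/2, \tag{8}
$$

provided $c_2$ is small relative to $c_1$.

**Slow phase.** Let $b\in\mathcal K$ with $\mathcal E(b)\ge\sigma$. Then $V_{\max}\ge c\sigma^2$ by (3). For small $c_1$, Lemma 4 gives $\Phi(b(\tau))\le\Phi(b)-c\tau\sigma^2$ whenever $\mathcal E(b(\tau))\le\mu$. By (8), the continuous function $\tau\mapsto\mathcal E(b(\tau))$ takes no value in $(\mu/2,\mu]$. It therefore stays at most $\mu/2$, and

$$
M(b)\in\mathcal K,\qquad \Phi(M(b))\le\Phi(b)-c\sigma^2. \tag{9}
$$

The error thus falls below $\sigma$ within $C\varepsilon_0/(k\sigma^2)=Ck\varepsilon_0L$ steps.

**Fast phase.** Let $\varepsilon=\mathcal E(b)\le\sigma$. Case (i) of Lemma 1 holds for every $j$, and

$$
M(b)_j-\beta_j=\Sigma_j^{-1}\Bigl(\sum_{t\ne j}w_tA_{tj}h_j-F_j\Bigr).
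$$

Since $\kappa_j\le k\varepsilon\le L^{-1/2}$, Lemma 2 gives

$$
\mathcal E(M(b))\le C(k\varepsilon+k^{-19}+\mu L)\,\varepsilon\le\varepsilon/4. \tag{10}
$$

Together, (9) and (10) prove (2). ∎

### 4.3 Proof of Proposition 1

(a) Suppose $j\to j$ occurs. Then one of the following holds:

- $|\langle X,\beta_j\rangle|>\sqrt{2L/3}$;
- $|\langle X,h_j\rangle|\le k^{-1/2}$;
- $|\langle X,\beta_j\rangle|\le\sqrt{2L/3}$ and $|\langle X,b_i-\beta_j\rangle|>k^{-1/2}$ for all $i\ne j$.

The first two events have probability $O(k^{-1/3})$. By Lemma 6(a) below, the third has probability at most $C(k^{2/3}k^{-1/2})^{-10}$.

(b) By (6), the values of $D$ along the trajectory sum to at most $\mathcal L(b^{(0)})\le C\varepsilon_0/k$. By (7) and Cauchy–Schwarz,

$$
\frac1k\sum_j\|b_j^{(n)}-b_j^{(0)}\|\le C\sqrt{n\varepsilon_0/k}.
$$

This is at most $\varepsilon_0/2$ for $n\le ck\varepsilon_0$. ∎

### 4.4 Proof of Theorem 2

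**Lemma 5 (Sampling Error).** Fix $b$ and $\delta'\in(0,1)$. Let $\bar\varepsilon=\max(\mathcal E(b),\mathcal E(M(b)))$ and $\lambda=p+\log(k/\delta')$. If $B\ge Ck^2L\lambda$, then with probability at least $1-\delta'$ all $k$ least-squares solutions are unique and

$$
\max_j\|\widehat M(b)_j-M(b)_j\|\le Ck\bar\varepsilon\sqrt{L\lambda/B}.
$$

*Proof.* Fix $j$, and let $\mathbf 1_j$ indicate that a sample receives label $j$. By Lemma 3,

$$
S:=\mathbb E[XX^\top\mathbf 1_j]=\Sigma_j/k\succeq ck^{-2}I .
$$

Put $R=\mathbf 1_j(Y-\langle X,M(b)_j\rangle)$. The normal equations give $\mathbb E[XR]=0$. The labeling rule gives $|R|\le|\langle X,h_Z\rangle|+|\langle X,s_j\rangle|$, so $\|R\|_q\le C\bar\varepsilon\sqrt q$.

For a unit vector $u$, let $U=\langle X,S^{-1/2}u\rangle$ and $\Xi=U^2\mathbf 1_j$. Then $\|U\|_q\le Ck\sqrt q$, $\|\Xi\|_1=1$ and $\|\Xi\|_2\le Ck^2$. Interpolation gives $\|\Xi\|_{L/(L-1)}\le(Ck^2)^{2/L}\le C$. By Hölder's inequality, for integers $q\ge2$,

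$$
\mathbb E\,\Xi^q=\mathbb E[\Xi U^{2q-2}]\le(Cqk^2L)^{q-1},
$$

$$
\mathbb E|UR|^q=\mathbb E[\Xi|U|^{q-2}|R|^q]\le(CqL)^{q-1}k^{q-2}\bar\varepsilon^q .
$$

Apply Bernstein's inequality on a $1/4$-net of the unit sphere, and write hats for sample averages. With probability at least $1-\delta'/k$,

$$
\|S^{-1/2}\widehat SS^{-1/2}-I\|\le\tfrac12,\qquad \|S^{-1/2}\widehat{\mathbb E}[XR]\|\le C\bar\varepsilon\sqrt{L\lambda/B}.
$$

Since $\widehat M(b)_j-M(b)_j=\widehat S^{-1}\widehat{\mathbb E}[XR]$ and $\|S^{-1/2}\|\le Ck$, a union bound over $j$ finishes the proof. ∎

Apply the lemma to each iteration, conditionally on the past, with $\delta'=\delta/(2T)$. The sampling error is then at most $\gamma\sigma\bar\varepsilon$, where the constant $\gamma$ can be made as small as we like by increasing $C_2$.

In the slow phase $\bar\varepsilon\le\mu/2$, so the segment from $M(b)$ to $\widehat M(b)$ satisfies (S). On this segment, Lemmas 1 and 2 give $\sum_i\|\nabla_{b_i}V_t\|\le CL/k$ for every $t$. Sampling therefore changes $\Phi$ by at most $C(L/k)\gamma\sigma\mu\le C\gamma\sigma^2$. So (9) holds for $\widehat M$ with half the constant.

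In the fast phase, (10) holds for $\widehat M$ with factor $1/2$. Hence (2) holds for the sample iterates with probability at least $1-\delta/2$, if $C_1$ is large enough.

The last step follows [YCS16, Lemma 3]. For $\|u\|>\|v\|$, we have $\mathbb P(|\langle X,u\rangle|\le|\langle X,v\rangle|)\le\|v\|/\|u\|$ [YCS16, Lemma 6]. So the final batch contains a wrong label with probability at most $Bk\,\mathcal E(b^{(T-1)})\le\delta/2$. With correct labels, the unique least-squares solutions are the $\beta_j$. ∎

### 4.5 Proof of Theorem 3

Let $0<\varepsilon=\mathcal E(b)\le\mu=c_3/L$, and take any $j$ with $\|h_j\|\ge\varepsilon/2$. The Gram matrix of the parameters has norm at most $1+k\mu$. Hence, for every unit vector $u$,

$$
\frac1k\sum_t|\langle u,\beta_t\rangle|\le\sqrt{2\mu}\le L^{-1/2}.
$$

Summing (5) over $t$ gives

$$
|\langle F_j,h_j\rangle|\le C\mu\sqrt L\,\min(\varepsilon,1/k)\bigl(\|h_j\|+\sqrt L\,|\langle h_j,\beta_j\rangle|\bigr).
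$$

The right side is at most $C\mu LQ_j$. To see this, bound the minimum by $\varepsilon$ in case (i) of Lemma 1 and by $1/k$ in case (ii). For small $c_3$, (3) now yields

$$
\langle G_j,h_j\rangle\ge cQ_j\ge c\varepsilon\min(\varepsilon,\sigma)\ge c\varepsilon^2/k .
$$

Thus $G_j\ne0$, and $b$ is neither stationary nor fixed.

Lemma 2 also gives $\|G_i\|\le C\varepsilon$ for all $i$. After a gradient step of size $\eta$, each $j$ as above has squared error at most

$$
\varepsilon^2(1-c\eta/k^2+C\eta^2/k^2).
$$

Every other index has error at most $\varepsilon/2+C\eta\varepsilon/k$. For a small constant $\eta$, the error $\mathcal E$ therefore contracts by a factor $1-c/k^2$. ∎

### 4.6 Proof of Theorem 4

**Reduction to one variable.** Let $\beta_{\rm av}=\frac1k\sum_j\beta_j$. For $0\le\alpha=O(1/L)$, put

$$
b_j^\alpha=\beta_j+\alpha(\beta_j-\beta_{\rm av}).
$$

Ties again have probability zero. Also $\Sigma_j\succ0$, because $\{j\to j\}$ contains a neighborhood of the point $X=\beta_j$.

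All residuals depend only on the projection of $X$ onto the span of the differences $\beta_i-\beta_l$, so $G_j$ lies in that span. By permutation symmetry, $G_j$ is a multiple of $\beta_j-\beta_{\rm av}$, with a coefficient independent of $j$. Every critical point of $\alpha\mapsto\mathcal L(b^\alpha)$ therefore has all $G_j=0$, and gives a fixed point of $M$.

**The limiting loss.** Define $y_k>0$ by $k\phi(y_k)=y_k$, so that $y_k^2\sim2L$. Set $\alpha=a/y_k^2$. We claim that, uniformly for $a\in[0,3]$,

$$
ky_k^2\,\mathcal L(b^\alpha)\longrightarrow H(a):=2e^{-a}\int_0^a\frac v{\sinh v}\,dv. \tag{11}
$$

Translating all estimates by $\alpha\beta_{\rm av}$ changes $\sqrt{\mathcal L}$ by at most $\alpha/\sqrt k=o(1/(y_k\sqrt k))$. So it suffices to prove (11) for the estimates $(1+\alpha)\beta_j$. By independence, their loss is

$$
2\int_0^\infty\phi(y)\int_0^{\alpha y}2r\,(1-\theta)^{k-1}\,dr\,dy,\qquad \theta=\mathbb P(|(1+\alpha)g-y|\le r),
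$$

where $g$ is standard normal.

Substitute $y=y_k+u/y_k$ and $r=v/y_k$. Then $k\phi(y)\,dy=E_k(u)\,du$, where $E_k(u)=e^{-u-u^2/(2y_k^2)}$. Moreover $\alpha yy_k\to a$ and $k\theta\to2e^{a-u}\sinh v$. The rescaled loss thus tends to

$$
2\int_{\mathbb R}e^{-u}\int_0^a2v\exp(-2e^{a-u}\sinh v)\,dv\,du=H(a),
$$

provided the integrand in $u$ is dominated.

For $u\ge0$ it is at most $C(1+u)^2e^{-u}$. For $-y_k^2\le u<0$ we have $k\theta\ge cE_k(u)v$, so it is at most $C/E_k(u)\le Ce^{u/2}$. The argument applies along any convergent sequence of values of $a$, which gives uniformity.

The derivative $H'(a)$ has the sign of $a/\sinh a-\int_0^a(v/\sinh v)\,dv$. This expression decreases strictly and vanishes at $a_*\in(0,3)$. By (11), the maximizers of $\mathcal L(b^\alpha)$ over $a\in[0,3]$ tend to $a_*$. They are interior, and hence critical. Finally, $\mathcal E(b^\alpha)=\alpha\sqrt{1-1/k}$. ∎

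## 5 Proofs of Technical Lemmas

### 5.1 The Nearest Competing Prediction

Fix a true label $t$. Write $Y_t=\langle X,\beta_t\rangle$ and $r_i=\langle X,b_i\rangle-Y_t$. Let $J=[-10\sqrt L,10\sqrt L]$, so that $\mathbb P(Y_t\notin J)\le k^{-40}$. We use two conditionings.

- **(C1)** $Y_t=y$, with $y\in J$.
- **(C2)** $Y_t=y\in J$ and $r_j=r$, for one index $j\ne t$ and $|r|\le1/\bar y$.

Call an index *free* if it differs from $t$ and, under (C2), from $j$.

The Gram matrix of $\beta_t$ and the $b_i$, $i\ne t$, is entrywise within $4\mu$ of the identity. Also $\mu\bar y^2\le Cc_0$ on $J$. The Gaussian conditioning formulas give the following facts.

- **(G1)** On $J$, the density of $Y_t$ is within constant factors of $\phi$. Under (C1), each $r_i$ with $i\ne t$ has density at most $C\phi(y)$ on $[-1/\bar y,1/\bar y]$.
- **(G2)** Under either conditioning, the free predictions $\langle X,b_i\rangle$ have means $O(\mu\bar y)$, variances $1+O(\mu)$ and correlations $O(\mu)$.
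- **(G3)** Under either conditioning, $\langle X,u\rangle$ has variance at most $\|u\|^2$ and mean $O(\bar y\|u\|)$. Under (C2), its mean is $O(\bar y|\langle u,\beta_t\rangle|+\bar y|\langle u,b_j\rangle|)$.

We also use Gaussian anti-concentration in this form.

- **(G4)** If $U$ is Gaussian, with any mean, and $\mathbb P(E)\ge1/2$, then $\mathbb E[U^2\mathbf 1_E]\ge c\,\mathbb EU^2$.

Let $m'$ be the least $|r_i|$ over free $i$, and define

$$
\nu_d(y)=\min\Bigl(d\bar y,\ \frac1{k\phi(y)}\Bigr).
$$

**Lemma 6 (Gaps).** Let $\xi=\langle X,u\rangle$ with $\|u\|\le2d\le2\mu$. Parts (a) and (b) hold under either conditioning.

(a) For $0<\ell\le1/(2\bar y)$, we have $\mathbb P(m'>\ell)\le C(k\phi(y)\ell)^{-10}$.

(b) $\|\min(m',|\xi|)\|_8\le C\nu_d(y)$.

(c) $\int_{\mathbb R}\phi\,\nu_d^2\,dy\le Cd/k$.

*Proof.* (a) Standardize the free predictions. By (G2), the event $|r_i|\le\ell$ becomes membership in an interval of length at least $\ell$ inside $[y-1/\bar y,y+1/\bar y]$. Apply Lemma 8.

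(b) By (G3), $\|\xi\|_8\le Cd\bar y$. For $\ell>1/(2\bar y)$, the conditional mean of $\xi$ is at most $\ell/2$ in absolute value. Hence

$$
\mathbb P(|\xi|>\ell)\le2e^{-\ell^2/(32\mu^2)}\le2(k\ell)^{-10},
$$

where we used $\ell/\mu\ge\sqrt L/(22c_0)$. So the tail bound in (a) holds for $\min(m',|\xi|)$ at every $\ell>0$. Integrating it bounds the $L^8$ norm by $C/(k\phi(y))$.

(c) We may assume $d>0$. Put $z(y)=kd\bar y\phi(y)$, so that

$$
\phi\,\nu_d^2=\frac dk\,\bar y\min(z,1/z).
$$

For $y\ge2$ we have $-z'/z\ge\bar y/2$. Therefore

$$
\int_2^\infty\bar y\min(z,1/z)\,dy\le2\int_0^\infty\min(z,1/z)\,\frac{dz}z=4 .
$$

The range $y\le-2$ is symmetric, and $[-2,2]$ contributes a constant. ∎

### 5.2 Proof of Lemma 1

Take $t=j$ and use (C1).

**Upper bounds.** Apply Lemma 6 with $\xi=r_j$ and $d=\|h_j\|$. By Cauchy–Schwarz, the event $Y_j\notin J$ contributes at most $Cdk^{-20}$ to either quantity. Thus

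$$
V_j\le C\int_J\phi\,\nu_d^2+Cdk^{-20}\le\frac{Cd}k,\qquad \|f_{jj}\|\le C\int_J\phi\,\bar y\,\nu_d+Cdk^{-20}\le\frac{CL}k .
$$

**Lower bounds.** Write $h_j=\alpha\beta_j+h^\perp$ with $h^\perp\perp\beta_j$, and put $\rho(y)=|\alpha|y+\|h^\perp\|$. Given $Y_j=y\in[1,3\sqrt L]$, the residual $r_j$ is $\mathcal N(\alpha y,\|h^\perp\|^2)$. By Markov's inequality, $|r_j|\le2\rho(y)$ with probability at least $3/4$.

Since $2\rho(y)\le6\mu y\le1/\bar y$, (G1) gives $\mathbb P(m'\le2\rho(y))\le Ck\phi(y)\rho(y)$. So $j\to j$ has conditional probability at least $1/2$ whenever

$$
k\phi(y)\rho(y)\le c_*,
$$

for a suitable constant $c_*$.

Let $y_0$ be the least $y\ge1$ satisfying this inequality. Then $y_0\le2\sqrt L$. The inequality persists for larger $y$, because $\phi\rho$ is nonincreasing on $[1,\infty)$.

For $y\ge1$ and a unit vector $u$, we have $\mathbb E[\langle X,u\rangle^2\mid Y_j=y]\ge1/2$. Apply (G4) conditionally and integrate over $[y_0,y_0+1/y_0]$. This gives

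$$
A_{jj}\succeq c\,\frac{\phi(y_0)}{y_0}I,\qquad Q_j\ge c\,\frac{\phi(y_0)}{y_0}\rho(y_0)^2 .
$$

If $y_0=1$, as happens when $\|h_j\|\le c/k$, this is case (i). Otherwise $\phi(y_0)=c_*/(k\rho(y_0))$. Since $y_0\rho(y_0)\le C\mu L\le C$, we get $A_{jj}\succeq(c/k)I$. Also

$$
Q_j\ge\frac{c\rho(y_0)}{ky_0}\ge c\sigma\bigl(\sqrt L\,|\alpha|+\|h^\perp\|\bigr),
$$

which gives case (ii). ∎

### 5.3 Proof of Lemma 2

Write $d=\|P_{tj}h_t\|$, $\kappa=\kappa_{tj}$ and $U=\langle X,u\rangle$. Let $m=\min_{i\ne j}|r_i|$ and $E=\{t\to j\}=\{|r_j|\le m\}$.

Decomposing $h_t$ along $b_j-\beta_t$ gives

$$
r_t=\vartheta r_j+\xi/2,\qquad |\vartheta|\le1/2,\qquad \xi=2\langle X,P_{tj}h_t\rangle .
$$

On $E$ we have $|r_j|\le|r_t|$, and hence $|r_t|\le|\xi|$. With $m'$ as in (C2), it follows that

$$
|r_j|\le m\le\widetilde m:=\min(m',|\xi|)\qquad\text{on }E. \tag{12}
$$

If $d=0$, then $E$ is a null event and there is nothing to prove. Assume $d>0$.

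**Lower bound in (4).** Condition only on $r_j=r$, with $|r|\le\kappa/4$. Each $r_i$ with $i\ne j,t$ has conditional variance $3/2+O(\mu)\ge1$, and $r_t$ has conditional variance $d^2$. By a union bound, $E$ fails with probability at most $k\kappa/4+\kappa/(4d)\le1/2$.

The conditional variance of $U$ is $\|P_{tj}u\|^2$. The bound now follows from (G4) and $\mathbb P(|r_j|\le\kappa/4)\ge c\kappa$.

**A general upper bound.** Let $a\in\{0,1,2\}$. Let $\Pi$ be a random variable with $\|\Pi\|_4\le C$ whose conditional $L^2$ norm under (C2) is at most $N(y)$. We claim that

$$
\mathbb E[|\Pi|m^a\mathbf 1_E]\le C\int_J\phi^2N\nu_d^{a+1}\,dy+Cd^ak^{-20}. \tag{13}
$$

By (12), the part of $E$ not covered by (C2) lies in $\{Y_t\notin J\}\cup\{|\xi|>1/(11\sqrt L)\}$. This event has probability at most $2k^{-40}$, and Hölder's inequality gives the last term of (13).

Under (C2), Cauchy–Schwarz, Markov's inequality and Lemma 6(b) give

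$$
\mathbb E[|\Pi|m^a\mathbf 1_E\mid y,r]\le N\,\bigl\|\widetilde m^a\mathbf 1\{\widetilde m\ge|r|\}\bigr\|_2\le CN\nu_d^a\min(1,\nu_d^2/r^2).
$$

By (G1), the joint density of $(Y_t,r_j)$ is at most $C\phi(y)^2$ in this range. Integrating over $r$ proves (13).

Taking $\Pi=U^2$, $N=C\bar y^2$ and $a=0$ proves the upper bound in (4).

**Cancellation.** We must bound $\langle f_{tj},u\rangle=\mathbb E[Ur_j\mathbf 1_E]$. Choose $v$ in the span of $\beta_t$ and $b_j$ with $\langle v,\beta_t\rangle=0$ and $\langle v,b_j\rangle=1$. Then $\|v\|\le2$. Differentiating in $X$ along $v$ gives $\partial_vr_j=1$ and $|\partial_vr_i|\le C\mu$ for every $i\ne j$, including $i=t$.

The function $\Psi=(m^2-r_j^2)_+$ is locally Lipschitz, and $0\le\Psi\le m^2\mathbf 1_E$. Almost everywhere,

$$
\partial_v\Psi=2(m\,\partial_vm-r_j)\mathbf 1_E,\qquad |\partial_vm|\le C\mu .
$$

Gaussian integration by parts gives $\mathbb E[U\partial_v\Psi]=\mathbb E[\Pi\Psi]$, where $\Pi=U\langle X,v\rangle-\langle u,v\rangle$. Therefore

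$$
|\langle f_{tj},u\rangle|\le C\mu\,\mathbb E[|U|m\mathbf 1_E]+\tfrac12\mathbb E[|\Pi|m^2\mathbf 1_E].
$$

Let $N_u$ be the factor in parentheses in (5). By (G3) and $\mu\sqrt L\le1$, under (C2) we have $\|U\|_4\le CN_u$ and $\|\Pi\|_2\le CN_u\bar y$. So (13) yields

$$
|\langle f_{tj},u\rangle|\le CN_u\int_J\phi^2(\mu\nu_d^2+\bar y\nu_d^3)\,dy+Cdk^{-20}.
$$

By the definition of $\nu_d$,

$$
\int_J\phi^2\nu_d^2\le C\min(d^2,\sqrt L/k^2)\le C\sqrt L\,\kappa/k .
$$

Using also $\phi\nu_d\le1/k$ and Lemma 6(c),

$$
\int_J\phi^2\bar y\,\nu_d^3\le Cd\min(d^2,\sqrt L/k^2)\le C\mu\sqrt L\,\kappa/k .
$$

Finally, $dk^{-20}\le\mu\kappa/k$, since $d\le k\kappa$ and $\mu\ge1/k$. This proves (5). ∎

## 6 Auxiliary Results

In this section $Z_1,\dots,Z_n$ are jointly Gaussian standard normal variables whose pairwise correlations $\rho_{il}$ satisfy $|\rho_{il}|\le\mu$. Their covariance matrix may be singular.

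**Lemma 7 (Holes Near the Origin).** Let $I_i\subset[-23,23]$ be intervals. Put $\theta_i=\mathbb P(Z_i\in I_i)$ and $\Lambda=\sum_i\theta_i$. Then

$$
\mathbb P(Z_i\notin I_i\text{ for all }i)\le Ce^{-c\min(\Lambda,1/\mu)} .
$$

*Proof.* Let $R$ be a large constant, and let $q$ be the largest even integer not exceeding $\min(\Lambda,1/(2\mu))/R^2$. We may assume $q\ge2$. Put $\xi_i=\mathbf 1\{Z_i\in I_i\}-\theta_i$.

Take a set $S$ of at most $q$ indices and integers $a_i\ge1$, of which $n_1$ equal one. We claim that

$$
\Bigl|\mathbb E\prod_{i\in S}\xi_i^{a_i}\Bigr|\le C^qR^{-n_1}\prod_{i\in S}\theta_i, \tag{14}
$$

with $C$ independent of $R$.

Write $\xi_i^{a_i}=u_i\mathbf 1\{Z_i\in I_i\}+v_i$, where $|u_i|\le1$ and $|v_i|\le\theta_i$. For $z\in\mathbb C^S$ with all $|z_i|\le R$, let $\Gamma(z)$ have unit diagonal and off-diagonal entries $z_iz_l\rho_{il}$. Then $\|\Gamma(z)-I\|\le R^2\mu q\le1/2$.

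For $T\subset S$, let $\phi_{T,z}$ be the Gaussian density formula with covariance the principal submatrix $\Gamma_T(z)$, using $\det^{-1/2}=\exp(-\frac12\operatorname{tr}\log)$. It is holomorphic in $z$ and bounded by $C^{|T|}$ on $[-23,23]^T$. Define

$$
g(z)=\sum_{T\subset S}\ \prod_{i\in T}u_i\prod_{i\in S\setminus T}v_i\int_{\prod_{i\in T}I_i}\phi_{T,z}.
$$

Since $|I_i|\le C\theta_i$, we have $|g|\le C^q\prod_{i\in S}\theta_i$. The expectation in (14) is $g(1,\dots,1)$.

If $a_i=1$ and $z_i=0$, the $i$th coordinate factors out and contributes $u_i\theta_i+v_i=0$. So $g(z)/\prod_{i:a_i=1}z_i$ is holomorphic, and the maximum principle proves (14).

Now expand $\mathbb E(\sum_i\xi_i)^q$ according to which indices coincide. There are at most $2^qq^{q-m}$ partitions of $q$ positions into $m$ blocks, and each has at least $2m-q$ singletons. Using $q\le\Lambda/R^2$, we get

$$
\mathbb E\Bigl(\sum_i\xi_i\Bigr)^q\le\sum_{m=1}^q(2C)^qR^{q-2m}q^{q-m}\Lambda^m\le q\Bigl(\frac{2C\Lambda}R\Bigr)^q .
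$$

If every interval is missed, then $\sum_i\xi_i=-\Lambda$. For large $R$, Markov's inequality bounds the probability of this by $e^{-q}$. ∎

We next extend the bound into the tails. We use Slepian's comparison in the following form [LT91, Theorem 3.11]. Suppose two centered Gaussian vectors have equal variances and the second has entrywise larger covariances. Then $\mathbb Ef$ is at least as large for the second, for every smooth $f$ with bounded derivatives and $\partial_i\partial_lf\ge0$ for $i\ne l$. Comparison with an equicorrelated vector is a standard device for Gaussian maxima; see [LY18] for lower-tail bounds on maxima under a similar correlation assumption.

**Lemma 8 (Holes at Every Level).** Let $n\ge k/2$, $|y|\le10\sqrt L$ and $\mu\le c/L$, with $c$ small. Let $I_i\subset[y-1/\bar y,y+1/\bar y]$ be intervals of length at least $\ell>0$. Then

$$
\mathbb P(Z_i\notin I_i\text{ for all }i)\le C\Lambda^{-10},\qquad \Lambda:=k\phi(y)\ell .
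$$

*Proof.* We may assume that $y\ge0$ and that $\Lambda$ exceeds a large constant. Note that $\Lambda\le k$. Put

$$
K=\tfrac12\sqrt{\log\Lambda},\qquad w=\min(1/2,K/\bar y),
$$

so that $1/2\le w\bar y\le K$. Write $Z=\sqrt{1-w^2}\,Z'+wZ''$, where $Z'$ and $Z''$ are independent copies of $Z$. We show that the first summand places many coordinates near $y$, and then apply Lemma 7 to the second.

Let $\mathsf Q$ be the standard normal upper tail. Set

$$
x=\frac y{\sqrt{1-w^2}},\qquad x_*=\frac x{\sqrt{1-\mu}},\qquad a=n\mathsf Q(x_*).
$$

Then $x_*^2\le y^2+2K^2+1$. Since $\mathsf Q(x_*)\ge\phi(x_*)/(1+x_*)$ and $\ell\le2/\bar y$,

$$
a\ge ck\phi(y)\Lambda^{-1/4}/\bar y\ge c\Lambda^{3/4}. \tag{15}
$$

**Comparison.** Let $N(u)$ count the coordinates of $Z'$ above $u$. Let $N^*(u)$ be the same count for $\sqrt\mu\,g_0+\sqrt{1-\mu}\,g_i$, where the $g_i$ are independent standard normals. After smoothing the indicators, Slepian's comparison gives $\mathbb E\psi(N(u))\le\mathbb E\psi(N^*(u))$ for every convex $\psi$.

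Let $\mathcal G=\{\sqrt\mu\,|g_0|\le w\}$. Since $w^2/\mu\ge\log\Lambda/(484\mu L)$, we have $\mathbb P(\mathcal G^c)\le\Lambda^{-20}$. Given $g_0$, the counts $N^*$ are binomial, and their conditional means obey three bounds.

- On $\mathcal G$, the mean of $N^*(x-w)$ is at least $a$.
- On $\mathcal G$, the mean of $N^*(x+21w)$ is at most $n\mathsf Q(x_*+20w)\le ae^{-20wy-200w^2}\le a/100$. The last step uses $w+wy\ge1/2$.
- For every $g_0$, the mean of $N^*(x+21w)$ is at most $n\mathsf Q(x_*-2\sqrt\mu\,|g_0|)\le ae^{|g_0|}$. This uses $\phi/\mathsf Q\le1+x_*$ on $(-\infty,x_*]$.

Take $\psi(N)=(3-4N/a)_+$ and then $\psi(N)=(8N/a-1)_+$. Chernoff's bound gives

$$
\mathbb P(N(x-w)\le a/2)\le3\Lambda^{-20}+3e^{-a/32},
$$

$$
\mathbb P(N(x+21w)\ge a/4)\le8\,\mathbb E[e^{|g_0|}\mathbf 1_{\mathcal G^c}]+\frac8a\,e^{-a/10}.
$$

By (15) and Cauchy–Schwarz, both are at most $C\Lambda^{-10}$.

**Conclusion.** Outside these two events, at least $a/4$ indices satisfy $\sqrt{1-w^2}\,Z_i'\in[y-w,y+21w]$. Condition on such a $Z'$. For each of these indices, $Z_i\in I_i$ means that $Z_i''$ lies in a subinterval of $[-23,3]$ of length at least $\ell/w$. By (15), the probabilities of these events sum to at least

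$$
\frac{ca\ell}w\ge\frac{c\Lambda^{3/4}}K\ge c\sqrt\Lambda .
$$

By Lemma 7, they all fail with probability at most $Ce^{-c\min(\sqrt\Lambda,1/\mu)}\le C\Lambda^{-10}$. ∎
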